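\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\E{{\rm E}}
\def\ii{{\rm i}}
\def\mb{\mathbf}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{Extrapolation from Infill Data for Bivariate Mat\'ern Processes with Unequal Fractal Indices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The components of a bivariate Gaussian process can have different fractal indices and still be fully coherent. Such a process satisfies the nondegeneracy condition used in the joint estimation of fractal indices. We ask whether observations that become dense in an interval reveal its values outside that interval.

For nonsmooth bivariate Mat\'ern processes, we prove that they do exactly when the coherence is full and the indices $\alpha_{11}<\alpha_{22}$ differ. At $t\notin[0,1]$, cokriging from $n$ equally spaced points of $[0,1]$ is then asymptotically an ideal low-pass filter with cutoff $(1+\alpha_{11})\ln n/(2\pi t(t-1))$. We obtain the error matrix with exact constants, also when the coherence only tends to one. At full coherence the range parameter is consistently estimable, and a predictor with estimated parameters has the same limit law.
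\end{abstract}

\section{Introduction}

The fractal index of a Gaussian process controls both the geometry of its paths and the accuracy of prediction from nearby data. For a real-valued process on a bounded interval, it is well understood what dense sampling can reveal. Kent and Wood \cite{KW} estimated the index at rate $\sqrt n$. Stein \cite{Stein} developed the theory of interpolation inside the sampled region. Zhang \cite{Zhang} showed that the range of a Mat\'ern process cannot be estimated consistently. Nor can the values of that process outside the interval be recovered: their conditional variance is positive even when the whole path on the interval is given.

Less is known for two variables. Gneiting, Kleiber and Schlather \cite{GKS} introduced the bivariate Mat\'ern model, and Kleiber \cite{Kleiber} studied its coherence. Zhang and Cai \cite{ZC} asked how much cokriging can improve on kriging. In their examples it gains nothing when the two variables share a design, and at most a factor of two otherwise. Equivalent bivariate measures with different ranges appear in \cite{Bachoc,Velandia,ZC}. Zhou and Xiao \cite{ZX} considered stationary processes $\mb X=(X_1,X_2)^\top$ whose covariances satisfy $C_{ij}(0)-C_{ij}(h)\sim\tilde c_{ij}|h|^{\alpha_{ij}}$ as $h\to0$, with $0<|{\rm corr}(X_1(0),X_2(0))|<1$. To exclude degenerate processes, their Condition ($\mb{A1}$) requires
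\begin{equation}\label{A1}
\alpha_{12}>\frac{\alpha_{11}+\alpha_{22}}2,\qquad\text{or}\qquad
\alpha_{12}=\frac{\alpha_{11}+\alpha_{22}}2\ \text{ and }\ \tilde c_{12}^{\,2}<\tilde c_{11}\tilde c_{22}.
\end{equation}
Under this condition and some regularity, they found the joint limit law of estimators of $(\alpha_{11},\alpha_{22})$ based on $\mb X(1/n),\ldots,\mb X(1)$. Their main example is the bivariate Mat\'ern process.

We ask whether the same data can determine such a process \emph{outside} $[0,1]$. Condition \eqref{A1} excludes $X_2=cX_1$, but it admits
\[
X_2=c\,(a^2-\partial^2)^{-\gamma/2}X_1,\qquad \gamma=(\alpha_{22}-\alpha_{11})/2\in(0,1);
\]
see Appendix A. We show that these fully coherent processes, and no other nonsmooth bivariate Mat\'ern processes, can be extrapolated consistently. For them, the cokriging predictor $\hat X_{n,i}(t)$ at $t\notin[0,1]$ satisfies
\begin{equation}\label{headline}
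\E\big[(X_i(t)-\hat X_{n,i}(t))^2\big]\sim\frac{2A_{ii}}{\alpha_{ii}}
\bigg(\frac{2\pi\,t(t-1)}{(1+\alpha_{11})\ln n}\bigg)^{\alpha_{ii}},
\end{equation}
where $A_{ii}|\xi|^{-1-\alpha_{ii}}$ is the tail of the spectral density of $X_i$. The main results are Theorems \ref{thm:cons}--\ref{thm:plug}. They also cover coherence tending to one, and unknown parameters.

The mechanism is unique continuation. Segal and Goodman \cite{SG} proved that a nonzero square integrable function and its image under a fractional power of $a^2-\partial^2$ cannot vanish on a common interval. Consistency without a rate can be deduced from their theorem. Prediction of rank-deficient bivariate sequences from the infinite past goes back to Masani and Wiener \cite{MW}. For the fractional Laplacian and related operators, logarithmic stability and its necessity were established by R\"uland and Salo \cite{RS18,RS20}, Ghosh, R\"uland, Salo and Uhlmann \cite{GRSU}, and Garc\'ia-Ferrero and R\"uland \cite{GR}. Those bounds have the form $C|\ln(\text{noise})|^{-\mu}$, with $C$, and often $\mu$, unspecified. We know of no earlier exact asymptotics. Formula \eqref{headline} requires the exact frequency at which continuation fails, and the exact order of the noise created by sampling. Our lemmas also give the sharp constant in the deterministic problem (Remark \ref{rem:det}). Like \cite{GR}, we use branch cuts and analytic continuation for the upper bound.

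Some questions remain open. We do not treat several observation intervals, or fields on $\R^N$, where the cutoff should depend on direction. Since the convergence in \eqref{headline} is slow, a second-order term would also be useful.

Section \ref{sec:pred} defines the predictors, Section \ref{sec:res} states the results, and Section \ref{sec:ex} gives two examples. The proofs are in Section \ref{sec:proof}, and the Appendix contains three computations.

We use the following notation. For a real or complex random variable, $\|U\|=(\E|U|^2)^{1/2}$. The Fourier transform is $\hat h(\xi)=\int e^{-\ii x\xi}h(x)\,dx$. We write $x_n\sim y_n$ if the ratio tends to one, and $x_n\asymp y_n$ if it is bounded away from zero and infinity. The positive constant $C_0$ may change from line to line, whereas $C_1,C_2$ are fixed.

\section{The cokriging predictors}\label{sec:pred}

Let $\mb X$ be a centered bivariate Mat\'ern process on $\R$ with variances $\sigma_i^2$, collocated correlation $\rho$, inverse ranges $a_{ij}$ and smoothness parameters $\nu_{ij}=\alpha_{ij}/2$. We assume throughout that $0<\nu_{11}\le\nu_{22}<1$. Thus $X_i(x)=\int e^{\ii x\xi}Z_i(d\xi)$, and the spectral density matrix $\mb f$ has entries
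\[
f_{ij}(\xi)=A_{ij}(a_{ij}^2+\xi^2)^{-\nu_{ij}-1/2},\qquad
A_{ij}=\rho_{ij}\sigma_i\sigma_j\frac{\Gamma(\nu_{ij}+1/2)\,a_{ij}^{2\nu_{ij}}}{\sqrt\pi\,\Gamma(\nu_{ij})},
\]
where $\rho_{ii}=1$ and $\rho_{12}=\rho$. The model is valid if and only if $f_{12}^2\le f_{11}f_{22}$. We say that Condition ($\mb P$) holds if
\[
a_{11}=a_{22}=a_{12}=a,\qquad \nu_{12}=(\nu_{11}+\nu_{22})/2,\qquad \nu_{11}<\nu_{22}.
\]
This is the parsimonious model of \cite{GKS} with unequal indices. Its coherence $f_{12}/\sqrt{f_{11}f_{22}}$ is the constant $\kappa=A_{12}/\sqrt{A_{11}A_{22}}\in[-1,1]$. We put $s_i=\nu_{ii}+1/2$ and $\gamma=s_2-s_1$.

Let $\Pi_n$ be the orthogonal projection on the span of $\{X_i(j/n):i=1,2,\ 1\le j\le n\}$. The cokriging predictor and its error are
\[
\hat X_{n,i}(t)=\Pi_nX_i(t),\qquad e_{n,i}(t)=X_i(t)-\hat X_{n,i}(t).
\]
Since $\mb X$ is Gaussian, no function of the data has smaller mean square error. We shall compare $\hat X_{n,i}(t)$ with the low-pass filtered value
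\[
X_i^\Lambda(t)=\int_{|\xi|\le\Lambda}e^{\ii t\xi}Z_i(d\xi).
\]

Next we define a predictor for unknown parameters, assuming ($\mb P$) and $|\kappa|=1$. In this case $Z_2(d\xi)=m_\theta(\xi)Z_1(d\xi)$, where
\[
m_\theta(\xi)=c\,(a^2+\xi^2)^{-\gamma/2},\qquad \theta=(c,\gamma,a),\qquad c=\kappa\sqrt{A_{22}/A_{11}}.
\]
Suppose that $\theta$ lies in a known compact set $\mathcal K\subset(\R\setminus\{0\})\times(0,1)\times(0,\infty)$. Let $w(x)=e^{-1/(1-x^2)}1_{\{|x|<1\}}$ and $\Omega=(\ln n)^6$. For $\ell=1,2,3$ and a function $m$, set
\[
w_\ell(\xi)=w\Big(\frac{\xi-\ell\Omega}{\sqrt\Omega}\Big),\qquad
\varphi_\ell[m](x)=\frac1{2\pi}\int e^{\ii\xi(1/2-x)}m(\xi)w_\ell(\xi)\,d\xi .
\]
For a trial value $\theta'\in\mathcal K$, define
\begin{equation}\label{contrast}
D_\ell(\theta')=\frac1n\sum_{j=1}^n\Big\{X_2(j/n)\,\varphi_\ell[1](j/n)-X_1(j/n)\,\varphi_\ell[m_{\theta'}](j/n)\Big\}.
\end{equation}
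Let $\hat\theta$ minimize $\max_\ell|D_\ell(\theta')|$ over an $n^{-2}$-net of $\mathcal K$ with $O(n^6)$ points.

Put $\eta_n=(\ln n)^{-1/2}$, and let $\hat s_1$ be any estimator with $\hat s_1-s_1=o_P(\eta_n)$. One may take $\hat s_1=(1+\hat\alpha_{11})/2$ with the increment-based estimator $\hat\alpha_{11}$, whose mean square error decays like a power of $n$ \cite[Theorem 3.4 and Section 4]{ZX}. Round $\hat s_1$ to the nearest multiple of $\eta_n$, subtract $2\eta_n$, and call the result $\tilde s$. Round each coordinate of $\hat\theta$ to the nearest multiple of $n^{-\tilde s}/\ln n$ to get $\tilde\theta=(\tilde c,\tilde\gamma,\tilde a)$. The rounding is Le Cam's discretization device. We define $\tilde X_{n,i}(t)$ as the cokriging predictor computed from the spectral matrix
\begin{equation}\label{work}
\tilde{\mb f}(\xi)=(\tilde a^2+\xi^2)^{-\tilde s}
\begin{pmatrix}1&m_{\tilde\theta}(\xi)\\ m_{\tilde\theta}(\xi)&(1+n^{-2\tilde s})\,m_{\tilde\theta}(\xi)^2\end{pmatrix}.
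\end{equation}
If this is not a nonsmooth model satisfying ($\mb P$), we set $\tilde X_{n,i}(t)=0$.

\section{Joint asymptotic properties}\label{sec:res}

Fix $t\notin[0,1]$. Under ($\mb P$) we allow $\kappa=\kappa_n$ to depend on $n$, and define
\begin{equation}\label{cutoff}
L_n=\frac12\ln\frac1{1-\kappa_n^2+n^{-1-\alpha_{11}}},\qquad
\Lambda_n=\frac{L_n}{\pi\,t(t-1)} .
\end{equation}
The other parameters are fixed unless stated otherwise. We first identify $\Lambda_n$ as a sharp cutoff and then turn to the predictors.

\subsection{Low and high frequencies}

The data determine the frequencies below $\Lambda_n$, and are asymptotically independent of those above it.

\begin{theorem}\label{thm:low}
If ($\mb P$) holds and $|\kappa_n|\to1$, then
\[
\big\|X_i^{\Lambda_n}(t)-\Pi_nX_i^{\Lambda_n}(t)\big\|=o(\Lambda_n^{-\nu_{ii}}),\qquad i=1,2.
\]
This remains true if $a,\sigma_i,\nu_{ii}$ vary with $n$ and converge to the parameters of a nonsmooth model satisfying ($\mb P$).
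\end{theorem}

\begin{theorem}\label{thm:high}
If ($\mb P$) holds and $|\kappa_n|\to1$, then
\[
\big\|\Pi_n\big(X_i(t)-X_i^{\Lambda_n}(t)\big)\big\|=o(\Lambda_n^{-\nu_{ii}}),\qquad i=1,2.
\]
\end{theorem}

\subsection{Asymptotic properties of the predictors}

\begin{theorem}[Consistency]\label{thm:cons}
Let $\mb X$ be any valid nonsmooth bivariate Mat\'ern process with fixed parameters, and let $i\in\{1,2\}$. Then $\|e_{n,i}(t)\|\to0$ if and only if ($\mb P$) holds with $|\kappa|=1$. In every other case ${\rm Var}(X_i(t)\mid\mb X(x),\,0\le x\le1)>0$.
\end{theorem}

\begin{remark}
The model is closed under affine changes of time. Hence, under ($\mb P$) with $|\kappa|=1$, the path on any interval determines the path on $\R$. In particular, the two-point determinant bound in \cite[Appendix B]{ZX} does not extend to strong local nondeterminism under ($\mb{A1}$).
\end{remark}

\begin{theorem}[Mean square error matrix]\label{thm:mse}
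If ($\mb P$) holds and $|\kappa_n|\to1$, then for $i,j=1,2$,
\[
\big\|\hat X_{n,i}(t)-X_i^{\Lambda_n}(t)\big\|=o(\Lambda_n^{-\nu_{ii}})
\qquad\text{and}\qquad
\E\big[e_{n,i}(t)e_{n,j}(t)\big]\sim\frac{2A_{ij}}{\alpha_{ij}}\,\Lambda_n^{-\alpha_{ij}} .
\]
\end{theorem}

\begin{remark}
Taking $|\kappa_n|=1$ gives \eqref{headline}. The cutoff is the same for both components and depends on neither $a$ nor $\alpha_{22}$. By \eqref{cutoff}, sampling has the same effect as lowering $\kappa^2$ by $n^{-1-\alpha_{11}}$.
\end{remark}

\begin{theorem}[Estimated parameters]\label{thm:plug}
Assume ($\mb P$) with fixed $\kappa=\pm1$, and $\theta\in\mathcal K$. Then
\begin{equation}\label{thetarate}
\Pr\big(|\hat\theta-\theta|\le n^{-(1+\alpha_{11})/2}(\ln n)^{24}\big)\to1,
\end{equation}
and $\tilde X_{n,i}(t)-\hat X_{n,i}(t)=o_P(\Lambda_n^{-\nu_{ii}})$. Consequently,
\[
\begin{pmatrix}\Lambda_n^{\nu_{11}}\big(X_1(t)-\tilde X_{n,1}(t)\big)\\[2pt]
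\Lambda_n^{\nu_{22}}\big(X_2(t)-\tilde X_{n,2}(t)\big)\end{pmatrix}
\xrightarrow{d}\mathcal N\Big(\mb 0,\ \big(2A_{ij}/\alpha_{ij}\big)_{i,j=1}^2\Big).
\]
\end{theorem}

\begin{remark}
Thus $a$ can be estimated faster than $n^{-1/2}$, although neither component alone admits a consistent estimator of it \cite{Zhang}. We have not optimized the power of $\ln n$. The fast rate for $\gamma$ has a discrete-time counterpart in Hualde's work on unbalanced cointegration \cite{Hualde}.
\end{remark}

\section{Two examples}\label{sec:ex}

First assume ($\mb P$) with $\nu_{11}=1/2$, so that $X_1$ is an Ornstein--Uhlenbeck process, and let $t>1$. By the Markov property, kriging from $X_1$ alone has mean square error $\sigma_1^2(1-e^{-2a(t-1)})$ for every $n$. If a fully coherent $X_2$ is observed at the same points, then for every $\nu_{22}\in(1/2,1)$,
\[
\E\big[e_{n,1}(t)^2\big]\sim\frac{2a\sigma_1^2\,t(t-1)}{\ln n}.
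\]
So the gain of cokriging over kriging can be unbounded, even on a common design.

Next take the values used in the simulations of \cite{ZX}: $\nu_{11}=0.2$, $\nu_{22}=0.7$, $\nu_{12}=0.45$ and $a=\sigma_1=\sigma_2=1$. For their choice $\rho=0.5$, extrapolation is inconsistent. Full coherence occurs at $\rho\approx0.853$. There $\tilde c_{12}^{\,2}/(\tilde c_{11}\tilde c_{22})\approx0.58$, so \eqref{A1} holds with a wide margin. The constants $2A_{ii}/\alpha_{ii}$ are about $0.80$ and $0.57$, and the correlation of the two errors tends to $\sqrt{\nu_{11}\nu_{22}}/\nu_{12}\approx0.83$.

\section{Proof of the main results}\label{sec:proof}

Let $\langle\xi\rangle=(a^2+\xi^2)^{1/2}$. Denote by $J^\beta$ and $P_\Lambda$ the Fourier multipliers with symbols $\langle\xi\rangle^{-\beta}$ and $1_{[-\Lambda,\Lambda]}$. For $\beta>0$, $J^\beta$ is convolution with an even kernel $G_\beta$. We use the Sobolev norms $\|h\|_s=\|J^{-s}h\|_{L^2(\R)}$, and functions may be complex-valued. For $t>1$ put
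\[
\lambda_t=\frac1\pi\int_0^1\frac{dx}{(t-x)^2}=\frac1{\pi t(t-1)}.
\]
We need three deterministic lemmas. The first two locate the cutoff, and the third measures the effect of sampling.

\begin{lemma}\label{lem:low}
Let $0<|\gamma|<1$, $1/2<s<3/2$, $p<q<t$ and $0<\lambda<\pi^{-1}\int_p^q(t-x)^{-2}dx$. For all large $L$, the conditions
\[
\|h\|_s\le1,\qquad \|h\|_{L^2(p,q)}+\|J^\gamma h\|_{L^2(p,q)}\le e^{-L}
\]
imply $|P_{\lambda L}h(t)|\le C_0L^{1/4-s}$. This holds locally uniformly in $(a,\gamma,s)$.
\end{lemma}

\begin{lemma}\label{lem:high}
Let $0<\gamma<1$, $1/2<s<3/2$, $t>1$ and $\delta>0$. Let $\hat b\in C_c^\infty(\{|\xi|>\lambda_t\})$ and $b_L(x)=b(L(x-t))$. For all large $L$ there are $v,r\in C_c^\infty(\R)$ such that
\[
v=0\ \text{ and }\ J^\gamma v=r\ \text{ on }[0,1],\qquad \|r\|_2\le e^{-L},\qquad \|v-b_L\|_s\le\delta L^{s-1/2}.
\]
\end{lemma}

\begin{lemma}\label{lem:alias}
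Let $1/2<s<3/2$ and $0<\gamma<1$, and let $n$ be large.
\begin{itemize}
\item[(i)] If $[p,q]\subset(0,1)$ and $h$ vanishes on $n^{-1}\Z\cap(0,1)$, then $\|h\|_{L^2(p,q)}\le C_0n^{-s}\|h\|_s$, locally uniformly in $(a,s)$.
\item[(ii)] For each $r\in C_c^\infty(\R)$ there is a function $g$ with $g=0$ and $J^\gamma g=r$ on $n^{-1}\Z$, and $\|g\|_s\le C_0n^s\|r\|_2$.
\end{itemize}
\end{lemma}

We prove the theorems first and the lemmas afterwards.

In proving Theorems \ref{thm:low} and \ref{thm:high} we use only that the design lies between $n^{-1}\Z\cap(0,1)$ and $n^{-1}\Z\cap[0,1]$. By the reflection $x\mapsto1-x$ we may therefore assume $t>1$. Multiplying the components by constants, we may also assume $A_{11}=A_{22}=1/(2\pi)$ and $\kappa=\kappa_n\to1$. Write $L=L_n$ and $\varepsilon=1-\kappa^2$, so that
\[
e^{-2L}=\varepsilon+n^{-2s_1},\qquad \Lambda_n=\lambda_tL.
\]
With independent white noises $W_1,W_2$, we represent the process as
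\[
X_1(x)=W_1\big(G_{s_1}(x-\cdot)\big),\qquad X_2(x)=(\kappa W_1+\sqrt\varepsilon\,W_2)\big(G_{s_2}(x-\cdot)\big).
\]
For $U=W_1(u_1)+W_2(u_2)$, the functions $h_i(x)=\E[UX_i(x)]$ are
\begin{equation}\label{h}
h_1=J^{s_1}u_1,\qquad h_2=\kappa J^\gamma h_1+\sqrt\varepsilon\,J^{s_2}u_2 .
\end{equation}
They satisfy $\|h_i\|_{s_i}\le\|U\|$ and $\E[UX_i^\Lambda(t)]=P_\Lambda h_i(t)$. Moreover, $\Pi_nU=0$ if and only if $h_1$ and $h_2$ vanish on the design.

\begin{proof}[Proof of Theorem \ref{thm:low}]
Fix $\lambda\in(\lambda_t/2,\lambda_t)$ and choose $[p,q]\subset(0,1)$ with $\lambda<\pi^{-1}\int_p^q(t-x)^{-2}dx$. Suppose that $\|U\|\le1$ and $\Pi_nU=0$. By Lemma \ref{lem:alias}(i), $h_1$ and $h_2$ have $L^2(p,q)$ norm at most $C_0e^{-L}$. By \eqref{h}, so do
\[
J^\gamma h_1=\kappa^{-1}(h_2-\sqrt\varepsilon J^{s_2}u_2)\qquad\text{and}\qquad J^{-\gamma}h_2=\kappa h_1+\sqrt\varepsilon J^{s_1}u_2 .
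\]
Apply Lemma \ref{lem:low} to constant multiples of $h_1$ and $h_2$, with exponents $\gamma$ and $-\gamma$ respectively. It gives $|\E[UX_i^{\lambda L}(t)]|\le C_0L^{-\nu_{ii}-1/4}$. Taking the supremum over $U$, we obtain
\[
\|X_i^{\lambda L}(t)-\Pi_nX_i^{\lambda L}(t)\|\le C_0L^{-\nu_{ii}-1/4}.
\]
Also $\|X_i^{\Lambda_n}(t)-X_i^{\lambda L}(t)\|^2\le C_0(\lambda_t-\lambda)L^{-2\nu_{ii}}$, with a constant independent of $\lambda$. Let $n\to\infty$ and then $\lambda\uparrow\lambda_t$. All bounds are locally uniform in the parameters, which proves the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:high}]
Take $b,\delta,v,r$ as in Lemma \ref{lem:high} with $s=s_1$. For $U_0=W_1(J^{-s_1}v)$, formula \eqref{h} gives $(h_1,h_2)=(0,\kappa r)$ on $[0,1]$. With $g$ from Lemma \ref{lem:alias}(ii), put
\[
U_1=\begin{cases}\kappa\varepsilon^{-1/2}W_2(J^{-s_2}r),&\varepsilon\ge n^{-2s_1},\\ W_1(J^{-s_1}g),&\varepsilon<n^{-2s_1}.\end{cases}
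\]
In both cases $U_1$ also has $(h_1,h_2)=(0,\kappa r)$ on the design, and $\|U_1\|\le C_0e^L\|r\|_2\le C_0$. Hence $\|\Pi_nU_0\|=\|\Pi_nU_1\|\le C_0$. It follows that $U_b=L^{-\nu_{11}}W_1(J^{-s_1}b_L)$ satisfies $\|\Pi_nU_b\|\le\delta+o(1)$. Since $\delta$ is arbitrary, $\|\Pi_nU_b\|\to0$.

Let $Y_i=L^{\nu_{ii}}(X_i(t)-X_i^{\Lambda_n}(t))$. Plancherel's identity, the substitution $\xi\to L\xi$ and $\kappa\to1$ give
\[
\|Y_i-U_b\|^2\to\frac1{2\pi}\int_{|\xi|>\lambda_t}\big||\xi|^{-s_i}-|\xi|^{s_1}\hat b(\xi)\big|^2d\xi .
\]
A suitable $b$ makes the right side arbitrarily small. Therefore $\|\Pi_nY_i\|\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cons}]
Sufficiency follows from Theorem \ref{thm:low}, because $\|X_i(t)-X_i^{\Lambda_n}(t)\|\to0$. For the converse, let $H=1-f_{12}^2/(f_{11}f_{22})\ge0$. This is a real analytic function of $\xi^2\in[0,\infty)$.

Suppose first that $H\not\equiv0$. If $\rho=0$ or $2\nu_{12}>\nu_{11}+\nu_{22}$, then $H\to1$ at infinity. Otherwise validity forces $2\nu_{12}=\nu_{11}+\nu_{22}$, and $H$ is analytic in $\xi^{-2}$ at infinity. In either case $H$ has finitely many zeros and is bounded below by a power of $|\xi|$ at infinity. So there is a polynomial $Q\ne0$ for which $Q(\xi^2)^2/H(\xi)$ is polynomially bounded. Choose $\chi\in C_c^\infty(\R\setminus[0,1])$ such that $h=Q(-\partial^2)\chi$ has $h(t)\ne0$. With $\mb e_i$ the $i$th unit vector and $\mb Z=(Z_1,Z_2)^\top$, let
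\[
U=\frac1{2\pi}\int\overline{\hat h(\xi)}\,\mb e_i^\top\mb f(\xi)^{-1}\mb Z(d\xi),\qquad
\|U\|^2=\frac1{4\pi^2}\int\frac{|\hat h|^2}{f_{ii}H}\,d\xi<\infty .
\]
Then $\E[X_j(x)\overline U]=h(x)1_{\{j=i\}}$. Thus $U$ is orthogonal to the path on $[0,1]$ but not to $X_i(t)$, and the conditional variance is positive.

Now suppose that $H\equiv0$. Logarithmic differentiation in $z=\xi^2$ gives
\[
\frac{1+\alpha_{11}}{z+a_{11}^2}+\frac{1+\alpha_{22}}{z+a_{22}^2}=\frac{2(1+\alpha_{12})}{z+a_{12}^2}.
\]
Hence the $a_{ij}$ coincide and $2\nu_{12}=\nu_{11}+\nu_{22}$. Either ($\mb P$) holds with $|\kappa|=1$, or $\nu_{11}=\nu_{22}$ and $X_2$ is a multiple of $X_1$. In the latter case the preceding argument applies with $h=\chi$ and $U=(2\pi)^{-1}\int\overline{\hat h}\,f_{ii}^{-1}\,Z_i(d\xi)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mse}]
We have
\[
\hat X_{n,i}(t)-X_i^{\Lambda_n}(t)=\Pi_n\big(X_i(t)-X_i^{\Lambda_n}(t)\big)-\big(X_i^{\Lambda_n}(t)-\Pi_nX_i^{\Lambda_n}(t)\big),
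\]
so the first assertion follows from Theorems \ref{thm:low} and \ref{thm:high}. Since $\nu_{ii}+\nu_{jj}=\alpha_{ij}$, it implies
\[
\E[e_{n,i}(t)e_{n,j}(t)]=\int_{|\xi|>\Lambda_n}f_{ij}(\xi)\,d\xi+o(\Lambda_n^{-\alpha_{ij}}).
\]
The integral is asymptotic to $2A_{ij}\Lambda_n^{-\alpha_{ij}}/\alpha_{ij}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:plug}]
We first prove \eqref{thetarate}. For $\theta'\in\mathcal K$, put $\Delta=m_\theta-m_{\theta'}$ and $T(\theta')=\max_\ell|\Delta(\ell\Omega)|$. Appendix C shows that, for large $n$,
\begin{equation}\label{ident}
\sup_{\Omega/2\le\xi\le4\Omega}\Omega\,\Big|\frac{d\Delta}{d\xi}\Big|\le C_0T(\theta'),\qquad |\theta'-\theta|\le C_0\Omega^{2+\gamma}T(\theta').
\end{equation}

The window satisfies $|w^{(k)}|\le C_0^{k+1}(k!)^2$, and the $m_{\theta'}$ are analytic and uniformly bounded on ${\rm Re}\,\xi\ge1$. So $|(mw_\ell)^{(k)}|\le C_0^{k+1}(k!)^2\Omega^{-k/2}$ for $m=1$ and $m=m_{\theta'}$. Integrating by parts $k=\lceil\ln n\rceil$ times gives
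\[
|\varphi_\ell[m](x)|\le C_0\sqrt\Omega\,(C_0/\ln n)^k|2x-1|^{-k}.
\]
Hence extending the sum in \eqref{contrast} to all $j\in\Z$ changes it by $O(n^{-2})$ in norm. By Poisson summation,
\[
\frac1n\sum_{j\in\Z}X_i(j/n)\varphi_\ell[m](j/n)=\int\sum_{l\in\Z}e^{\ii(\xi+2\pi nl)/2}(mw_\ell)(\xi+2\pi nl)\,Z_i(d\xi).
\]
The terms with $l\ne0$ have disjoint supports and total variance $O(\Omega^{1/2}n^{-2s_1})$. In the term $l=0$ of $D_\ell$ we replace $\Delta(\xi)$ by $\Delta(\ell\Omega)$ and use \eqref{ident}. This yields
\[
D_\ell(\theta')=\Delta(\ell\Omega)N_\ell+R_\ell(\theta'),\qquad N_\ell=\int e^{\ii\xi/2}w_\ell(\xi)Z_1(d\xi),
\]
where all terms are centered complex Gaussian variables and
\[
\|N_\ell\|\asymp\Omega^{1/4-s_1},\qquad
\|R_\ell(\theta')\|\le C_0\Omega^{1/4}\big(n^{-s_1}+\Omega^{-1/2-s_1}T(\theta')\big).
\]
With probability tending to one, $\Omega^{1/4-s_1}/\ln n\le|N_\ell|\le1$ for each $\ell$. By a union bound, we may also assume $|R_\ell(\theta')|\le\|R_\ell(\theta')\|\ln n$ on the whole net. Since $\Omega^{-1/2}=(\ln n)^{-3}$, every point of the net then satisfies
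\[
\max_\ell|D_\ell(\theta')|\ge\frac{\Omega^{1/4-s_1}}{2\ln n}T(\theta')-C_0\Omega^{1/4}n^{-s_1}\ln n .
\]
At the point nearest to $\theta$ we have $T=O(n^{-2})$, and so $\max_\ell|D_\ell|\le C_0\Omega^{1/4}n^{-s_1}\ln n$. Therefore $T(\hat\theta)\le C_0\Omega^{s_1+1/3}n^{-s_1}$. As $s_1+\gamma<3/2$, \eqref{ident} gives $|\hat\theta-\theta|\le\Omega^4n^{-s_1}$ for large $n$. This is \eqref{thetarate}.

We turn to the predictor. Since $n^{\eta_n}$ exceeds every power of $\ln n$, with probability tending to one
\begin{equation}\label{cand}
\eta_n\le s_1-\tilde s\le3\eta_n,\qquad |\tilde\theta-\theta|\le n^{-\tilde s}/\ln n .
\end{equation}
At most $81$ values of $(\tilde s,\tilde\theta)$ satisfy \eqref{cand}. It is thus enough to prove $\|\tilde X_{n,i}(t)-\hat X_{n,i}(t)\|=o(\Lambda_n^{-\nu_{ii}})$ along every deterministic sequence of such values.

Let $\Psi(\xi)=\ln(e+|\xi|)$. By \eqref{cand}, $|\ln(m_\theta/m_{\tilde\theta})|\le C_0n^{-\tilde s}\Psi/\ln n$. Convexity of the exponential gives $n^{\tilde s}|m_\theta/m_{\tilde\theta}-1|\le e^{C_0\Psi/\ln n}-1$. By the Cauchy--Schwarz inequality, for $z_1,z_2\in\mathbb C$,
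\[
|z_1+m_\theta z_2|^2\le e^{2C_0\Psi/\ln n}\big(|z_1+m_{\tilde\theta}z_2|^2+n^{-2\tilde s}|m_{\tilde\theta}z_2|^2\big).
\]
Moreover, uniformly in $\xi$,
\[
(a^2+\xi^2)^{-s_1}\le(1+o(1))\,e^{-2\eta_n\Psi}(\tilde a^2+\xi^2)^{-\tilde s}.
\]
Since $\eta_n\ln n\to\infty$, we conclude that $\mb f\le(1+o(1))A_{11}\tilde{\mb f}$ as Hermitian forms, uniformly in $\xi$.

The true mean square error of $\tilde X_{n,i}(t)$ is therefore at most $1+o(1)$ times the cokriging error in the model $A_{11}\tilde{\mb f}$. The parameters of that model converge to the true ones, and its cutoff \eqref{cutoff} is asymptotic to $\Lambda_n$. Its indices differ from the true ones by $O(\eta_n)$, and $\Lambda_n^{\eta_n}\to1$. Theorem \ref{thm:low} and the triangle inequality now give
\[
\|X_i(t)-\tilde X_{n,i}(t)\|^2\le(1+o(1))\,2A_{ii}\Lambda_n^{-\alpha_{ii}}/\alpha_{ii}.
\]
The left side equals $\|e_{n,i}(t)\|^2+\|\tilde X_{n,i}(t)-\hat X_{n,i}(t)\|^2$. By Theorem \ref{thm:mse}, the last term is $o(\Lambda_n^{-\alpha_{ii}})$. The limit law follows from the same theorem, since the errors $e_{n,i}(t)$ are jointly Gaussian.
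\end{proof}

To prove the lemmas we use the following facts, derived in Appendix B. For $\beta>0$, let $k_\beta$ be the function on $(0,\infty)$ with Laplace transform $(z^2-a^2)^{-\beta/2}$, extended by zero. For $\beta\in(0,1)\cup(1,3)$ and $x>0$,
\begin{equation}\label{kernel}
G_\beta(x)=\frac{k_\beta(x)}{2\cos(\pi\beta/2)}+E_\beta(x),\qquad k_\beta(x)=x^{\beta-1}Q_\beta(x),
\end{equation}
where $E_\beta$ and $Q_\beta$ are even entire functions. Let $\mathcal G_\beta$ be the continuation of $G_\beta$ from $(0,\infty)$ to $\mathbb C\setminus(-\infty,0]$. It decays exponentially as ${\rm Re}\,z\to+\infty$ in horizontal strips. For $1<\beta<3$ it is continuous up to each side of the cut, and
\begin{equation}\label{jump}
\mathcal G_\beta(-x-\ii0)-\mathcal G_\beta(-x+\ii0)=2\ii\sin(\pi\beta/2)\,k_\beta(x),\qquad x\in\R .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:low}]
Write $A\preceq B$ for $A\le C_0L^{C_0}B$, and call a quantity negligible if it is $O(e^{-L/C_0})$. Choose $p<p'<q'<q$ and $\lambda'$ with
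\[
\lambda<\lambda'<\frac1\pi\int_{p'}^{q'}\frac{dx}{(t-x)^2}.
\]

\emph{Step 1: smoothing.} Let $\chi$ be a smooth probability density supported in $[-1,1]$, and put
\[
u=h*\big(L^2\chi(L^2\cdot)\big),\qquad \phi(z)=\frac{\sin(\lambda Lz)}{\pi z}\,e^{-Lz^2}.
\]
Then $\hat\phi(\xi)=\Pr(|\xi+N|\le\lambda L)$, where $N$ has law $\mathcal N(0,2L)$. So the symbols of $h\mapsto P_{\lambda L}h$ and $h\mapsto u*\phi$ differ by at most
\[
L^{-2}|\xi|1_{\{|\xi|\le\lambda L\}}+e^{-(|\xi|-\lambda L)^2/(4L)}.
\]
The Cauchy--Schwarz inequality gives $|P_{\lambda L}h(t)-u*\phi(t)|\le C_0L^{1/4-s}$.

Take $\zeta\in C_c^\infty(p,q)$ equal to one on $[p',q']$. Write $(1-\zeta)u=v_-+v_+$, with $v_-$ supported in $(-\infty,p']$ and $v_+$ in $[q',\infty)$. For each fixed $k$ we have $\|v_\pm\|_k\preceq1$ and $\|\zeta u\|_k\preceq e^{-L}$. Also $|J^\gamma u|\preceq e^{-L}$ on $[p',q']$. Hence
\begin{equation}\label{small}
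|J^\gamma(v_-+v_+)|\preceq e^{-L}\quad\text{on }[p',q'].
\end{equation}
Since $u-v_+$ is supported in $(-\infty,q]$, the Gaussian factor makes $(u-v_+)*\phi(t)$ negligible. It remains to show that $v_+*\phi(t)$ is negligible.

\emph{Step 2: recovering $v_+$ from a jump.} Put $\beta=2+\gamma$, $g_\pm=(a^2-\partial^2)v_\pm$ and
\[
F(z)=\int\mathcal G_\beta(\sigma-z)g_+(\sigma)\,d\sigma+\int\mathcal G_\beta(z-\sigma)g_-(\sigma)\,d\sigma .
\]
This function is analytic in both open half-planes and continuous up to $\R$ from each side. It satisfies $|F|\preceq1$ on bounded sets, and equals $J^\gamma(v_-+v_+)$ on $[p',q']$. By \eqref{jump}, for $x>p'$,
\begin{equation}\label{Fjump}
F(x+\ii0)-F(x-\ii0)=2\ii\sin(\pi\beta/2)\,(k_\beta*g_+)(x).
\end{equation}
The sine is nonzero because $\gamma\ne0$. The Laplace transforms show that $k_\beta*k_{4-\beta}=k_4$ is a fundamental solution of $(a^2-\partial^2)^2$. Consequently,
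\begin{equation}\label{inv}
v_+*\phi(t)=\int_{q'}^\infty(k_\beta*g_+)(x)\psi(x)\,dx,\qquad
\psi(z)=\int_0^\infty k_{4-\beta}(\sigma)(a^2\phi-\phi'')(t-z-\sigma)\,d\sigma .
\end{equation}
All integrals converge absolutely, since $k_\beta(\sigma)$ and $k_{4-\beta}(\sigma)$ are $O(e^{2a\sigma})$. The function $\psi$ is entire. The formula for $\phi$ gives
\begin{equation}\label{psi}
|\psi(x+\ii y)|\preceq\exp\big\{L\big(\lambda|y|+y^2-\tfrac12(x-t)_+^2\big)\big\},\qquad x\ge p',\ |y|\le1 .
\end{equation}

\emph{Step 3: propagation of smallness.} For $z=x+\ii y$ with $y\neq0$, let
\[
\omega(z)=\frac1\pi\int_{p'}^{q'}\frac{|y|\,d\sigma}{(x-\sigma)^2+y^2}
\]
be the harmonic measure of $[p',q']$. For all large $R$ we have $\omega\le C_1|y|/R^2$ on $|z|=R$. Put $\omega_R=\omega-C_1|y|/R^2$. Apply the maximum principle to $\ln|F|+L\omega_R$ in each half of the disc $|z|<R$. By \eqref{small},
\begin{equation}\label{two}
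|F(z)|\preceq e^{-L\omega_R(z)}.
\end{equation}
Let $x_0=(p'+q')/2$. The function $\omega$ decreases in $x\ge x_0$. By the choice of $\lambda'$, we can fix a small $\eta\in(0,1)$ and a large $R$ such that
\[
\omega_R(z)\ge\lambda'|y|\qquad\text{for }x_0\le x\le t+\eta,\ 0<|y|\le\eta .
\]
Next fix $y_0\in(0,\eta]$ so small that $y_0\le(\lambda'-\lambda)/2$, $\lambda y_0+y_0^2\le1/4$, and $\omega_R(x_0+\ii y)\ge1/2$ for $0<|y|\le y_0$.

\emph{Step 4: moving the contour.} Consider the two rectangles with base $[x_0,t+\eta]$ and heights $\pm y_0$. By \eqref{psi} and \eqref{two}, on their left sides, their sides opposite the base, and their right sides we have respectively
\[
|F\psi|\preceq e^{-L/4},\qquad |F\psi|\preceq e^{-Ly_0(\lambda'-\lambda)/2},\qquad |F\psi|\preceq e^{-L\eta^2/2}.
\]
By Cauchy's theorem, both integrals $\int_{x_0}^{t+\eta}F(x\pm\ii0)\psi(x)\,dx$ are negligible. By \eqref{Fjump}, so is the part $x\le t+\eta$ of the first integral in \eqref{inv}. The part $x>t+\eta$ is negligible by \eqref{psi}.

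The auxiliary choices above do not depend on $(a,\gamma,s)$, and the kernel bounds are locally uniform. This proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:high}]
We prove the lemma with $\|r\|_2=o(e^{-L})$. By linearity and complex conjugation, we may then assume that $\hat b$ is supported in $[\lambda,\infty)$ for some $\lambda>\lambda_t$.

\emph{Step 1: wave packets that are small near $[0,1]$.} We use a damping factor of Carleman's type. Let $\mathcal I_k=[-k\eta,1+k\eta]$, where $\eta\in(0,1/4)$ is so small that
\[
1+5\eta<t,\qquad \frac{1+\eta}\pi\int_{\mathcal I_5}\frac{d\sigma}{(t-\sigma)^2}\le\lambda .
\]
Take a smooth $\zeta$ supported in $\mathcal I_5$, with $0\le\zeta\le1+\eta$ and $\zeta=1+\eta$ on $\mathcal I_4$. For ${\rm Im}\,z>0$ define
\[
\Theta(z)=\frac1\pi\int\frac{\zeta(\sigma)}{\sigma-z}\,d\sigma=\frac\ii\pi\int_0^\infty e^{\ii z\xi}\hat\zeta(\xi)\,d\xi .
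\]
This function extends smoothly to the closed half-plane, with bounded derivatives. We have ${\rm Im}\,\Theta\ge0$, and ${\rm Im}\,\Theta=\zeta$ on $\R$. For $\tau\in[t,t+\eta]$, $\Theta(\tau)$ is real and $0<\Theta'(\tau)\le\lambda$. Put
\[
V_\tau(z)=b(L(z-\tau))\exp\big\{\ii L\big[\Theta(z)-\Theta(\tau)-\Theta'(\tau)(z-\tau)\big]\big\}.
\]
The function $b(z)e^{-\ii\Theta'(\tau)z}$ has spectrum in $[0,\infty)$. Therefore
\begin{equation}\label{V}
|V_\tau(z)|\le C_0e^{-L\,{\rm Im}\,\Theta(z)},\qquad {\rm Im}\,z\ge0 .
\end{equation}

Fix $R>t+4$, and let $C_R$ denote constants that may depend on $R$. Choose $\Xi\in C_c^\infty(\R)$ equal to $0$ on $\mathcal I_3$, to $1$ on $[1+4\eta,R]$, and to $e^{\ii\pi(\gamma-1)}$ on $[-R,-4\eta]$. Let $v_\tau=\Xi V_\tau$.

At $z=\tau+\sigma/L$ with $\sigma$ real, the exponent in $V_\tau$ has nonpositive real part. The exponent and its first two $\sigma$-derivatives are $O((1+\sigma^2)/L)$. Also $\Xi=1$ for $|\sigma|\le\eta L$, and $b$ is a Schwartz function. Thus, uniformly in $\tau$,
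\begin{equation}\label{packet}
\big|\partial_\sigma^j\big(v_\tau(\tau+\sigma/L)-b(\sigma)\big)\big|\le\frac{C_R}{L(1+\sigma^2)},\qquad j=0,1,2 .
\end{equation}

\emph{Step 2: the function $J^\gamma v_\tau$ on $\mathcal I_2$.} We claim that, on $\mathcal I_2$,
\begin{equation}\label{split}
J^\gamma v_\tau=S_\tau+T_\tau,\qquad \|T_\tau\|_{C^2(\mathcal I_2)}\le C_RL^3e^{-(1+\eta)L},
\end{equation}
where $S_\tau$ is analytic in the disc $|x|<R$ and bounded by $C_R$ on $|x|\le R/2$.

Insert \eqref{kernel} into $\int G_\gamma(y-x)v_\tau(y)\,dy$. The contribution of $E_\gamma$ is entire, and that of $|y|>R$ is analytic in $|x|<R$. We put both in $S_\tau$. The remaining contribution of $y\in\mathcal I_4\setminus\mathcal I_3$ goes into $T_\tau$, by \eqref{V}. By the choice of the phase of $\Xi$, what is left is a constant multiple of
\[
\int_{[-R,R]\setminus\mathcal I_4}(y-x)^{\gamma-1}Q_\gamma(y-x)V_\tau(y)\,dy,\qquad \arg(y-x)\in[0,\pi].
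\]
The integrand is analytic in the upper half-plane. Cauchy's theorem replaces this integral by integrals over two paths. The first is the upper semicircle $|y|=R$. There $(y-x)^{\gamma-1}=y^{\gamma-1}(1-x/y)^{\gamma-1}$, so this path contributes to $S_\tau$. The second consists of the top and the two vertical sides of $\mathcal I_4\times[0,1/L]$. There $|y-x|\ge1/L$ for large $L$, and ${\rm Im}\,\Theta\ge1+\eta-C_0/L$. By \eqref{V}, this path contributes to $T_\tau$. This proves \eqref{split}.

\emph{Step 3: removing the analytic part.} Let
\[
M=\lfloor\eta L\rfloor,\qquad N=\lceil2L/\ln(R/4)\rceil,\qquad \tau_k=t+k/L\quad(1\le k\le M).
\]
Let $\mathcal V\subset\mathbb C^M$ consist of the vectors $\mb c$ for which $\sum_kc_kS_{\tau_k}$ vanishes to order at least $N$ at the origin. Its codimension is at most $N$. The squared distances of the $M$ unit vectors from $\mathcal V$ sum to this codimension. Hence there are $k_0$ and $\mb c\in\mathcal V$ with $|\mb c|\le1$ and $|\mb c-\mb e_{k_0}|^2\le N/M$.

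Put $v^*=\sum_kc_kv_{\tau_k}$. By the Schwarz lemma,
\[
\Big|\sum_kc_kS_{\tau_k}(x)\Big|\le C_RM(4/R)^N\le C_RMe^{-2L},\qquad|x|\le2 .
\]
Cauchy's inequalities and \eqref{split} give $\|J^\gamma v^*\|_{C^2(\mathcal I_2)}=o(e^{-L})$.

It remains to compare $v^*$ with a single packet. Use the variable $\sigma=L(x-t)$. By \eqref{packet}, once $L\ge C_R$, the function $v_{\tau_k}$ and its first two derivatives are bounded by $C_2/(1+(\sigma-k)^2)$, where $C_2$ depends only on $b$. By the Cauchy--Schwarz inequality, a combination $\sum_kd_kv_{\tau_k}$ has $H^2(d\sigma)$ norm at most $C_0|\mb d|$. Moreover $\|g(L\,\cdot)\|_s\le C_0L^{s-1/2}\|g\|_2$ for $L\ge1$. Taking $\mb d=\mb c-\mb e_{k_0}$ and using \eqref{packet} again, we find
\[
\big\|v^*-b(L(\cdot-\tau_{k_0}))\big\|_s\le L^{s-1/2}\big(C_0\sqrt{N/M}+C_R/L\big),
\]
with $C_0$ independent of $R$. Since $N/M\to2/(\eta\ln(R/4))$, we can fix $R$ so that the bracket is at most $\delta$ for all large $L$.

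Finally let $v(x)=v^*(x+\tau_{k_0}-t)$. The shift is at most $\eta$, so $v=0$ on $[0,1]$ and $\|J^\gamma v\|_{C^2(\mathcal I_1)}=o(e^{-L})$. We obtain $r$ by multiplying $J^\gamma v$ by a fixed smooth function supported in $\mathcal I_1$ and equal to one on $[0,1]$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:alias}]
Write $\xi_l=\xi+2\pi nl$.

(i) Take $\zeta\in C_c^\infty(0,1)$ equal to one on $[p,q]$. Then $g=\zeta h$ vanishes on $n^{-1}\Z$, so $\sum_l\hat g(\xi_l)=0$ almost everywhere. For $|\xi|\le\pi n$, the Cauchy--Schwarz inequality gives
\[
|\hat g(\xi)|^2\le C_0n^{-2s}\sum_{l\ne0}\langle\xi_l\rangle^{2s}|\hat g(\xi_l)|^2 .
\]
For $|\xi|>\pi n$ we use $\langle\xi\rangle\ge n$. Hence $\|g\|_0\le C_0n^{-s}\|g\|_s\le C_0n^{-s}\|h\|_s$.

(ii) Define
\[
\hat u(\xi)=\frac{\sum_l\hat r(\xi_l)}{\langle\xi\rangle^{-\gamma}-\langle\xi+4\pi n\rangle^{-\gamma}}\,1_{\{|\xi|\le\pi n\}},\qquad g(x)=(1-e^{4\pi\ii nx})u(x).
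\]
For $x\in n^{-1}\Z$ we have $g(x)=0$ and
\[
J^\gamma g(x)=\frac1{2\pi}\int_{|\xi|\le\pi n}e^{\ii x\xi}\sum_l\hat r(\xi_l)\,d\xi=r(x).
\]
For large $n$ and $|\xi|\le\pi n$, the denominator of $\hat u$ is at least $(1-2^{-\gamma})\langle\xi\rangle^{-\gamma}$. The squared modulus of its numerator is at most $C_0\langle\xi\rangle^{-4}\sum_l\langle\xi_l\rangle^4|\hat r(\xi_l)|^2$. Thus $\|u\|_0\le C_0\|r\|_2$. Since $\hat g$ is supported in $|\xi|\le5\pi n$, we get $\|g\|_s\le C_0n^s\|r\|_2$.
\end{proof}

\begin{remark}\label{rem:det}
Let $0<\gamma<1$, $1/2<s<3/2$ and $t>1$. As $L\to\infty$,
\[
\sup\Big\{|h(t)|^2:\ \|h\|_s\le1,\ \|h\|_{L^2(0,1)}+\|J^\gamma h\|_{L^2(0,1)}\le e^{-L}\Big\}
\sim\frac{(\lambda_tL)^{1-2s}}{\pi(2s-1)} .
\]
For the upper bound, apply Lemma \ref{lem:low} to $P_{\lambda L}h$ and the Cauchy--Schwarz inequality to $h-P_{\lambda L}h$, and let $\lambda\uparrow\lambda_t$. For the lower bound, take $h=v/\|v\|_s$ with $v$ from Lemma \ref{lem:high}. Lemma \ref{lem:low} gives $P_{\lambda L}v(t)=o(1)$, so $v(t)=b(0)+O(\delta)+o(1)$. Now let $\delta\to0$, and let $|\xi|^s\hat b$ approach $|\xi|^{-s}1_{\{|\xi|>\lambda_t\}}$ in $L^2$.
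\end{remark}

\section{Appendix}

\begin{proof}[A. Condition ($\mb{A1}$) at full coherence]
Assume ($\mb P$) and $|\kappa|=1$. By dominated convergence,
\[
\tilde c_{ij}=A_{ij}\int(1-\cos\xi)|\xi|^{-1-\alpha_{ij}}d\xi .
\]
The functions $|\xi|^{-s_1}$ and $|\xi|^{-s_2}$ are not proportional. The Cauchy--Schwarz inequality is therefore strict, and $\tilde c_{12}^{\,2}<\tilde c_{11}\tilde c_{22}$. For the same reason $0<|\rho|\sigma_1\sigma_2=\int\sqrt{f_{11}f_{22}}\,d\xi<\sigma_1\sigma_2$.
\end{proof}

\begin{proof}[B. Proof of \eqref{kernel} and \eqref{jump}]
Let $\mu=(\beta-1)/2$. For $x>0$, the standard transforms \cite[9.6.25 and 29.3.60]{AS} are
\[
G_\beta(x)=\frac{(x/2a)^\mu K_\mu(ax)}{\sqrt\pi\,\Gamma(\beta/2)},\qquad
k_\beta(x)=\frac{\sqrt\pi\,(x/2a)^\mu I_\mu(ax)}{\Gamma(\beta/2)} .
\]
For noninteger $\mu$ we have $K_\mu=\pi(I_{-\mu}-I_\mu)/(2\sin\pi\mu)$, and $x^{\mp\mu}I_{\pm\mu}(ax)$ is even and entire \cite[9.6.2 and 9.6.10]{AS}. Since $\sin\pi\mu=-\cos(\pi\beta/2)$, this gives \eqref{kernel}. Formula \eqref{jump} follows from $e^{-\ii\pi(\beta-1)}-e^{\ii\pi(\beta-1)}=2\ii\sin\pi\beta$. The decay of $\mathcal G_\beta$ and the growth bound on $k_\beta$ follow from the large-argument expansions \cite[9.7.1 and 9.7.2]{AS}.
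\end{proof}

\begin{proof}[C. Proof of \eqref{ident}]
Write $\theta'=(c',\gamma',a')$, and let $g(x)=m_{\theta'}(\Omega x)/m_\theta(\Omega x)$ on $[1/2,4]$. Then $\mathcal E:=\max_\ell|g(\ell)-1|\asymp\Omega^\gamma T(\theta')$. Since $\|m_\theta(\Omega\,\cdot)\|_{C^1}\le C_0\Omega^{-\gamma}$, it suffices to show that
\[
\|g-1\|_{C^1}\le C_0\mathcal E,\qquad |\theta'-\theta|\le C_0\Omega^2\mathcal E .
\]
If $\mathcal E>1/2$, both bounds hold because $\mathcal K$ is bounded and $g$ has a uniformly bounded logarithmic derivative. If $\mathcal E\le1/2$, then $g>0$ and
\begin{align*}
\ln g(x)&=\ln\frac{c'}c+\frac{\gamma-\gamma'}2\ln(\Omega^2x^2+a^2)-\frac{\gamma'}2\ln\frac{\Omega^2x^2+a'^2}{\Omega^2x^2+a^2}\\
&=B_0+B_1\ln x+B_2x^{-2}+O\big(\Omega^{-2}(|B_1|+|B_2|)\big)
\end{align*}
in $C^1[1/2,4]$, where
\[
B_1=\gamma-\gamma',\qquad B_0=\ln(c'/c)+B_1\ln\Omega,\qquad B_2=\frac{\gamma'(a^2-a'^2)}{2\Omega^2}.
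\]
The matrix with rows $(1,\ln\ell,\ell^{-2})$, $\ell=1,2,3$, is invertible. Hence, for large $\Omega$,
\[
|B_0|+|B_1|+|B_2|\le C_0\max_\ell|\ln g(\ell)|\le C_0\mathcal E .
\]
Both bounds follow.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AS} M. Abramowitz and I. A. Stegun. \emph{Handbook of Mathematical Functions}. Dover, 1972.

\bibitem{Bachoc} F. Bachoc, E. Porcu, M. Bevilacqua, R. Furrer and T. Faouzi. Asymptotically equivalent prediction in multivariate geostatistics. arXiv:2007.14684.

\bibitem{GR} M. \'A. Garc\'ia-Ferrero and A. R\"uland. On two methods for quantitative unique continuation results for some nonlocal operators. arXiv:2003.06402.

\bibitem{GRSU} T. Ghosh, A. R\"uland, M. Salo and G. Uhlmann. Uniqueness and reconstruction for the fractional Calder\'on problem with a single measurement. arXiv:1801.04449.

\bibitem{GKS} T. Gneiting, W. Kleiber and M. Schlather. Mat\'ern cross-covariance functions for multivariate random fields. \emph{J. Amer. Statist. Assoc.}, 105:1167--1177, 2010.

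\bibitem{Hualde} J. Hualde. Estimation of long-run parameters in unbalanced cointegration. \emph{J. Econometrics}, 178:761--778, 2014.

\bibitem{KW} J. T. Kent and A. T. A. Wood. Estimating the fractal dimension of a locally self-similar Gaussian process by using increments. \emph{J. Roy. Statist. Soc. Ser. B}, 59:679--699, 1997.

\bibitem{Kleiber} W. Kleiber. Coherence for random fields. arXiv:1505.01394.

\bibitem{MW} P. Masani and N. Wiener. On bivariate stationary processes and the factorization of matrix-valued functions. \emph{Theory Probab. Appl.}, 4:300--308, 1959.

\bibitem{RS18} A. R\"uland and M. Salo. Exponential instability in the fractional Calder\'on problem. \emph{Inverse Problems}, 34:045003, 2018.

\bibitem{RS20} A. R\"uland and M. Salo. The fractional Calder\'on problem: low regularity and stability. \emph{Nonlinear Anal.}, 193:111529, 2020.

\bibitem{SG} I. E. Segal and R. W. Goodman. Anti-locality of certain Lorentz-invariant operators. \emph{J. Math. Mech.}, 14:629--638, 1965.

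\bibitem{Stein} M. L. Stein. \emph{Interpolation of Spatial Data: Some Theory for Kriging}. Springer, 1999.

\bibitem{Velandia} D. Velandia, F. Bachoc, M. Bevilacqua, X. Gendre and J.-M. Loubes. Maximum likelihood estimation for a bivariate Gaussian process under fixed domain asymptotics. arXiv:1603.09059.

\bibitem{Zhang} H. Zhang. Inconsistent estimation and asymptotically equal interpolations in model-based geostatistics. \emph{J. Amer. Statist. Assoc.}, 99:250--261, 2004.

\bibitem{ZC} H. Zhang and W. Cai. When doesn't cokriging outperform kriging? \emph{Statist. Sci.}, 30:176--180, 2015.

\bibitem{ZX} Y. Zhou and Y. Xiao. Joint asymptotics for estimating the fractal indices of bivariate Gaussian processes. arXiv:1609.03470.

\end{thebibliography}

\end{document}
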